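# A Short Proof That Cholesky Factors Stay Bounded Near the Central Path in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior point methods for second-order cone programming (SOCP) compute an $LDL^T$ factorization of a normal equations matrix at every iteration. Goldfarb and Scheinberg proved that, for the primal scaling, $L$ stays bounded as the duality gap $\mu$ tends to zero, provided that the iterates are within $O(\mu)$ of their limit and at least a fixed multiple of $\mu$ away from the boundary of each cone. We give a short, self-contained proof of this theorem. We show that such iterates lie in a fixed polyhedral subcone. On that subcone the scaling matrix is a nonnegative combination of finitely many fixed positive semidefinite matrices, so the Cauchy–Binet formula bounds $L$ as it does in linear programming. We also prove a converse: if the primal scaling keeps $L$ bounded on a set of interior points of a second-order cone for every constraint matrix, then that set lies in a polyhedral subcone.

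**Key words.** Cholesky factorization, second-order cone programming, interior point methods, Cauchy–Binet formula

## 1. Introduction

A second-order cone programming (SOCP) problem has a linear objective, linear equality constraints, and variables that are grouped into blocks, each confined to a Lorentz cone. Linear programming (LP) is the case in which every block has dimension one; see [1] for a survey. The main work in an iteration of an interior point method for SOCP is the factorization $AFA^T=LDL^T$, where $A$ is the constraint matrix and $F$ is a scaling matrix that depends on the iterate. This matrix can become arbitrarily ill-conditioned as the duality gap $\mu$ tends to zero.

In this paper we study the size of the unit lower triangular factor $L$. For LP, where $F$ is diagonal, Goldfarb and Scheinberg [7] showed that $L$ is bounded however $F$ behaves. In [8, Theorem 1] they showed that $L$ is also bounded in SOCP when the iterates follow the central path to a strictly complementary solution. This theorem is the basis of their stability analysis of the product-form Cholesky factorization.

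The proof in [8], which is the only one that we know of, rests on five lemmas and a corollary. It distinguishes three types of cones and three rates of decay of the eigenvalues of $F$. It estimates, to first and second order in $\mu$, the inner products of the eigenvectors with their accumulation points. It ends with an argument by contradiction that passes to subsequences and treats four cases.

We propose to reduce SOCP to LP instead. By rounding to a grid, we write every iterate as a convex combination of finitely many fixed points of the cone. Since $F$ is quadratic in the iterate, it then expands into a nonnegative combination of finitely many fixed matrices, and these are positive semidefinite. For such combinations, each subdiagonal element of $L$ is zero or a weighted average of finitely many fixed numbers. The argument needs no eigenvectors or subsequences, and it treats all cones alike.

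Two of our three lemmas are known in substance. Lemma 1 is equivalent to the LP theorem of [7]. We prove it by the determinant argument for weighted least squares that goes back to Dikin [3] and Ben-Tal and Teboulle [2]; see also Stewart [10] and Todd [11]. The least squares bound was extended to diagonally dominant weight matrices by Forsgren [5], and to nonnegative combinations of fixed positive semidefinite matrices by Forsgren and Sporre [6], whose work is the closest to our approach. Lemma 2 restates the classical fact that the quadratic representation of a Jordan algebra preserves its cone [4]. Our contribution is the observation that SOCP scaling matrices near the central path belong to the class considered in [6], together with the converse in Theorem 2. We prove all three lemmas in full.

Section 2 introduces the scaling matrices and the assumptions on the iterates. Section 3 contains the proof of the main theorem, followed by its consequences for other scalings and for the product-form factorization. In Section 4 we determine when $L$ can grow without bound. All statements refer to exact arithmetic.

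## 2. Second-order cone programming

We write a vector $u\in\mathbf R^p$ as $(u^0,\bar u)$, where $u^0$ is its first component. The second-order cone in $\mathbf R^p$ is
$$K=\{u:\ u^0\ge\|\bar u\|\},$$
which is a half-line if $p=1$. The primal problem is
$$\min\ \sum_{i=1}^N c_i^Tx_i\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b,\qquad x_i\in K_i,\quad i=1,\dots,N,$$
where each $K_i$ is a second-order cone and $A=[A_1,\dots,A_N]\in\mathbf R^{m\times n}$. We denote the dual slack variables by $z_i\in K_i$.

By the *Cholesky factorization* of a positive semidefinite matrix we mean its factorization $LDL^T$ with $L$ unit lower triangular and $D=\operatorname{diag}(d_1,\dots,d_m)$ nonnegative. As in [8], if $d_k=0$ then the $k$-th column of $L$ is taken to be that of the identity matrix. With this convention the factorization is unique.

### 2.1. The scaling matrix F

Let $R=\operatorname{diag}(-1,1,\dots,1)$ and $e=(1,0,\dots,0)^T$. For every $u\in\mathbf R^p$ we define
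$$\lambda_\pm(u)=u^0\pm\|\bar u\|,\qquad \gamma^2(u)=\lambda_+(u)\lambda_-(u)=-u^TRu .$$
Note that $\gamma^2(u)$ may be negative if $u\notin K$. The three kinds of blocks considered in [8] are
$$F(u)=uu^T+\tfrac12\gamma^2(u)R,\qquad \bar F(u)=\tfrac12\gamma^2(u)I,\qquad \hat F(u)=F(u)+\gamma^2(u)ee^T. \tag{1}$$
All three are positive definite in the interior of $K$. The primal scaling matrix is block diagonal with blocks $F(x_i)$. The blocks $\bar F(u)$ and $\hat F(u)=\bar F(u)+uu^T$ occur when $F(u)$ is built up from a diagonal matrix by two rank-one updates.

We will use the symmetric bilinear map
$$B(u,v)=\tfrac12\left(uv^T+vu^T-(u^TRv)R\right),\qquad\text{for which}\qquad B(u,u)=F(u). \tag{2}$$

### 2.2. The iterates

We assume that there are a point $x^*$ and a constant $c>0$ such that, for $i=1,\dots,N$ and all sufficiently small $\mu>0$,
$$x_i(\mu)=x_i^*+O(\mu),\qquad \lambda_-(x_i(\mu))\ge c\mu . \tag{3}$$

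Both conditions belong to the setting of [8, Theorem 1]. The first appears in the statement of that theorem. The second comes from the standing assumption of centrality. It is recorded in [8, Table 2], where $x_i^0-\|\bar x_i\|$ is $\Theta(1)$ or $\Theta(\mu)$ for every cone, and we will see in Section 4 that it cannot be omitted.

The second condition is also easy to verify directly. On the central path $x_i^Tz_i=\gamma(x_i)\gamma(z_i)=\mu$. Suppose only that $x_i$ and $z_i$ are interior, that $z_i$ is bounded, and that $\gamma(x_i)\gamma(z_i)\ge\theta_1\mu$ and $x_i^Tz_i\le\theta_2\mu$ for positive constants $\theta_1,\theta_2$. Then
$$\lambda_+(x_i)\lambda_-(z_i)\le 2\left(x_i^0z_i^0-\|\bar x_i\|\,\|\bar z_i\|\right)\le 2\theta_2\mu .$$
Hence $\theta_1^2\mu^2\le\gamma^2(x_i)\gamma^2(z_i)\le2\theta_2\mu\,\lambda_-(x_i)\lambda_+(z_i)$, which gives $\lambda_-(x_i)\ge c\mu$ for a suitable $c>0$.

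Apart from (3), we assume nothing about feasibility, optimality or strict complementarity, and $A$ may have any rank.

## 3. Analysis

### 3.1. The $LDL^T$ factorization of the normal equations matrix

We begin with three independent lemmas. For index sets $J$ and $S$, taken in increasing order, $C_{J,S}$ denotes the submatrix of $C$ with rows $J$ and columns $S$.

**Lemma 1.** *Let $P_1,\dots,P_r$ be fixed symmetric positive semidefinite $m\times m$ matrices. Then the Cholesky factor $L$ of $M=\sum_jt_jP_j$ is bounded uniformly over all $t_1,\dots,t_r\ge0$.*

*Proof.* Writing each $P_j$ as a sum of symmetric outer products, we obtain $M=C\Omega C^T$, where $C$ is fixed and $\Omega$ is diagonal with elements $\omega_s\ge0$.

Let $i>k$. If $d_k=0$, then $l_{ik}=0$. Otherwise let $J=\{j\le k: d_j>0\}$, and let $J'$ be $J$ with $k$ replaced by $i$. Only the columns of $L$ indexed by $J$ contribute to the first $k$ columns of $LDL^T$, so
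$$M_{J,J}=L_{J,J}D_{J,J}L_{J,J}^T,\qquad M_{J',J}=L_{J',J}D_{J,J}L_{J,J}^T .$$
The matrices $L_{J,J}$ and $L_{J',J}$ are lower triangular with determinants $1$ and $l_{ik}$, respectively. Thus $\det M_{J,J}>0$, and by the Cauchy–Binet formula
$$l_{ik}=\frac{\det M_{J',J}}{\det M_{J,J}}=\frac{\sum_S\omega_S\,\det C_{J',S}\,\det C_{J,S}}{\sum_S\omega_S\,(\det C_{J,S})^2},$$
where $S$ runs over the sets of $|J|$ columns of $C$ and $\omega_S=\prod_{s\in S}\omega_s\ge0$. Terms with $\det C_{J,S}=0$ vanish from both sums. Therefore $l_{ik}$ is a weighted average of ratios $\det C_{J',S}/\det C_{J,S}$ of minors of the fixed matrix $C$, and there are only finitely many such ratios. □

**Lemma 2.** *If $u$ and $v$ lie in a second-order cone $K\subset\mathbf R^p$, then $B(u,v)$ is positive semidefinite.*

*Proof.* For any $y\in\mathbf R^p$, (2) gives
$$y^TB(u,v)y=u^Tf,\qquad\text{where}\quad f=(y^Tv)\,y+\tfrac12\gamma^2(y)Rv .$$
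Since $R^2=I$,
$$\gamma^2(f)=(y^Tv)^2\gamma^2(y)-(y^Tv)^2\gamma^2(y)+\tfrac14\left(\gamma^2(y)\right)^2\gamma^2(v)\ge0 .$$
Since $\|\bar v\|\le v^0$,
$$f^0=\tfrac12\|y\|^2v^0+y^0\,\bar y^T\bar v\ \ge\ \tfrac12\left(|y^0|-\|\bar y\|\right)^2v^0\ge0 .$$
Hence $f\in K$, and $u^Tf\ge u^0f^0-\|\bar u\|\,\|\bar f\|\ge0$. □

**Lemma 3.** *Let $K\subset\mathbf R^p$ be closed and convex, let $x^*\in K$, and let $\rho,\delta>0$. There is a finite set $V\subset K$ with the following property. If $0<\mu\le1$, $\|x-x^*\|\le\rho\mu$, and the closed ball of radius $\delta\mu$ about $x$ lies in $K$, then $x$ is in the convex hull of $V$.*

*Proof.* Divide $\mathbf R^p$ into a grid of cubes of diameter $\delta$. Let $G$ be the finite set of vertices of those cubes that meet the closed ball of radius $\rho$ about the origin. For $g\in G$, let $t_g$ be the largest $t\in[0,1]$ with $x^*+tg\in K$. Let $V$ consist of $x^*$ and the points $x^*+t_gg$.

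Given $x$ and $\mu$, the point $(x-x^*)/\mu$ lies in one of these cubes. So $x$ is a convex combination of the points $x^*+\mu g$, where $g$ runs over the vertices of that cube. Each such point is within $\delta\mu$ of $x$, and hence lies in $K$. Thus $\mu\le t_g$, and $x^*+\mu g$ lies on the segment from $x^*$ to $x^*+t_gg$. □

The main theorem now follows.

**Theorem 1** (Goldfarb and Scheinberg [8]). *Let $A$ be a fixed $m\times n$ matrix and let $x(\mu)$ satisfy (3). Let $\mathcal F(\mu)$ be a block diagonal matrix whose $i$-th block is any one of $F(x_i(\mu))$, $\bar F(x_i(\mu))$ and $\hat F(x_i(\mu))$. Then the factor $L$ in the Cholesky factorization $A\mathcal F(\mu)A^T=LDL^T$ is uniformly bounded as $\mu\to0$.*

*Proof.* Since $\lambda_-(x_i+h)\ge\lambda_-(x_i)-2\|h\|$, the ball of radius $c\mu/2$ about $x_i(\mu)$ lies in $K_i$. Also $x_i^*\in K_i$, because $K_i$ is closed. By Lemma 3 there is a fixed finite set $V_i\subset K_i$ such that, for all sufficiently small $\mu$,
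$$x_i(\mu)=\sum_{v\in V_i}\alpha_vv\quad\text{for some }\alpha_v\ge0. \tag{4}$$
By (2),
$$F(x_i(\mu))=\sum_{u,v\in V_i}\alpha_u\alpha_vB(u,v).$$
It follows from this and (1) that $A\mathcal F(\mu)A^T$ is a nonnegative combination of the finitely many fixed matrices
$$A_iB(u,v)A_i^T\ \ (u,v\in V_i),\qquad A_iA_i^T,\qquad A_iee^TA_i^T,\qquad i=1,\dots,N.$$
These are positive semidefinite by Lemma 2, and so Lemma 1 applies. □

### 3.2. Other scalings and the product-form factorization

By a *polyhedral subcone* of $K_i$ we mean the set of nonnegative combinations of finitely many vectors of $K_i$. Assumption (3) was used only to obtain (4), so we have proved the following as well.

**Corollary 1.** *Let $A$ be fixed, and let each $u_i$ range over a fixed polyhedral subcone of $K_i$. Let $\mathcal F$ be block diagonal with $i$-th block $F(u_i)$, $\bar F(u_i)$ or $\hat F(u_i)$. Then the Cholesky factor of $A\mathcal FA^T$ is uniformly bounded.*

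Suppose that $x(\mu)$ and $z(\mu)$ both satisfy conditions of the form (3). By Lemma 3, and because $-R$ maps $K_i$ onto itself, a single polyhedral subcone contains $x_i$, $z_i$, $-Rx_i$ and $-Rz_i$ for all small $\mu$. The dual scaling and the Nesterov–Todd scaling [9] have blocks $F(u_i)$ in which $u_i$ is a nonnegative combination of these four vectors [8, Section 2.1]. Hence $L$ is bounded for these two scalings also.

The passage to the product-form factorization is the same as in [8, Section 4.3]. That method produces matrices $M_0,M_1,\dots,M_s$ by low-rank updates, each of which moves some blocks forward in the order $\bar F,\hat F,F$. Here $\tilde L_0$ is the Cholesky factor of $M_0$. With $L_j=\tilde L_0\cdots\tilde L_j$, the matrix $\tilde L_j$ is the Cholesky factor of $L_{j-1}^{-1}M_jL_{j-1}^{-T}$.

**Corollary 2.** *If each $M_j$ has the form $A\mathcal F(\mu)A^T$ of Theorem 1, with $x(\mu)$ satisfying (3), then $\tilde L_0,\dots,\tilde L_s$ are uniformly bounded as $\mu\to0$.*

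*Proof.* All blocks are positive definite, so in every $M_j$ the zero pivots occur exactly at the rows of $A$ that depend linearly on earlier rows. By induction, $L_j$ obeys our convention for zero pivots and is the Cholesky factor of $M_j$. It is therefore bounded by Theorem 1. The elements of $L_{j-1}^{-1}$ are polynomials in those of $L_{j-1}$, since $\det L_{j-1}=1$. Hence $\tilde L_j=L_{j-1}^{-1}L_j$ is bounded. □

## 4. Unbounded growth of L

The first condition in (3) does not suffice by itself. To see this, we reparametrize the example in [8, Section 5] and keep two of its rows:
$$A=\begin{bmatrix}1&-1&1\\1&-1&-1\end{bmatrix},\qquad x(\mu)=(1+3\mu^2,\ \mu,\ -1)^T .$$
Then $x(\mu)=x^*+O(\mu)$, but $\gamma^2(x(\mu))=5\mu^2+9\mu^4$, so the second condition fails. The matrix $M=AF(x(\mu))A^T$ has $m_{11}=\frac72\mu^2+O(\mu^3)$ and $m_{21}=-2\mu+O(\mu^2)$. Thus $l_{21}=m_{21}/m_{11}$ is unbounded.

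More generally, the polyhedral condition on which our proof rests is necessary if the bound is to hold for every $A$.

**Theorem 2.** *Let $X$ be a subset of the interior of a second-order cone $K\subset\mathbf R^p$. The following are equivalent:*

*(i) $X$ is contained in a polyhedral subcone of $K$;*

*(ii) for each matrix $A$ with $p$ columns, the Cholesky factor of $AF(x)A^T$ is bounded over $x\in X$.*

*Proof.* Corollary 1 shows that (i) implies (ii). Assume (ii). Multiplying $x$ by a positive number does not change $L$ or affect (i), so we may assume that $x^0=1$ on $X$. The closure of $X$ is then compact. It is therefore enough to show that each point $x^*$ of this closure has a neighborhood whose intersection with $X$ lies in the convex hull of finitely many points of $K$. If $x^*$ is in the interior of $K$, a small cube will do.

Suppose that $x^*$ is on the boundary, so that $\|\bar x^*\|=1$. Let $a=-Rx^*$, and for $x\in X$ define $\mu=a^Tx=1-(\bar x^*)^T\bar x$. Then $\mu>0$, and $\mu\to0$ as $x\to x^*$. Since $Ra=-x^*$ and $a^Tx^*=0$,
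$$F(x)a=\mu x-\tfrac12\gamma^2(x)x^*,\qquad a^TF(x)a=\mu^2 .$$
If the rows of $A$ are $a^T$ and the $j$-th unit vector, then $l_{21}$ is the $j$-th component of $F(x)a/\mu^2$. Applying (ii) for each $j$, we obtain, uniformly on $X$,
$$\mu x-\tfrac12\gamma^2(x)x^*=O(\mu^2). \tag{5}$$
The first component of (5) gives $\frac12\gamma^2(x)=\mu+O(\mu^2)$. Substituting this into (5) gives $x=x^*+O(\mu)$. Moreover, since $\lambda_+(x)\le2$, we have $\lambda_-(x)\ge\frac12\gamma^2(x)\ge\frac12\mu$ for $x\in X$ near $x^*$. Lemma 3, with $\delta=1/4$, now provides the required finite set. □
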